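\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{{\cal F}}
\begin{document}
\title{Smoothed nonparametric tests and their worst-case efficiencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether the Hodges--Lehmann bound $108/125$, for the Pitman efficiency of Wilcoxon's signed rank test relative to the $t$-test, holds for the kernel smoothed test at the bandwidth actually used. The answer depends on the tails of the kernel. Let $p_0=1.6529\ldots$ be the smallest root of $5p^3-94p^2+443p-498$. We prove that some kernel with a finite $p$-th absolute moment keeps the bound, for all bandwidths and all distributions, if and only if $p<p_0$. Thus the normal kernel and all compactly supported kernels lose the bound, even if negative values are allowed. The kernel $\frac12(1+|u|)^{-2}$ keeps it, and strictly improves it when the bandwidth is a fixed multiple of the standard deviation. In contrast, the bound $1/3$ for the sign test is kept by every unimodal kernel.
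\end{abstract}

\section{Introduction}

Let $X_1,\cdots,X_n$ be a random sample from $F(x-\theta)$, where $F$ has an even density $f$ and a finite variance $\sigma^2$. We test $H_0:\theta=0$ against $H_1:\theta>0$. Hodges \& Lehmann~\cite{HL} proved that the Pitman asymptotic relative efficiency ($A.R.E.$) of Wilcoxon's test with respect to the $t$-test satisfies
\begin{equation}
12\sigma^2\Bigl(\int f^2\Bigr)^2\geq\frac{108}{125}=0.864,\label{HLbound}
\end{equation}
with equality for $f_0(x)=\frac34(1-x^2)_+$ and its rescalings. For the sign test and unimodal $f$ they obtained the bound $1/3$. These guarantees need no knowledge of $F$, and they are a main reason for using the two tests.

In order to remove the jumps of the $p$-values, Maesono et al.~\cite{MML} introduced the smoothed statistics
$$\widetilde S=n-\sum_{i=1}^nK\Bigl(-\frac{X_i}{h}\Bigr),\qquad
\widetilde W=\frac{n(n+1)}2-\sum_{1\leq i\leq j\leq n}K\Bigl(-\frac{X_i+X_j}{2h}\Bigr),$$
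where $h>0$ is a bandwidth and $K(t)=\int_{-\infty}^tk(u)du$. Here a {\em kernel} $k$ is a bounded, even and integrable function with $\int k=1$. It may take negative values, as do the kernels recommended in \cite{MML}. We put $L=K-\frac12$.

It is shown in \cite{MML} that the smoothed and ordinary tests have the same $A.R.E.$ when $F$ is fixed and $h\to0$. Moriyama \& Maesono~\cite{MM} and Tasdan~\cite{Tasdan} discussed this limit for two samples and for regression. For a fixed bandwidth, the efficiency of the analogous regression estimator was studied by Zhou et al.~\cite{ZWZ} and Cai et al.~\cite{CGLZ}. The latter paper gives its formula, its limit as $h\to0$, and numerical values for particular distributions.

These results do not give a bound like (\ref{HLbound}) for the smoothed test. The test is always carried out with a positive bandwidth, and a guarantee must hold for all $F$ at that bandwidth. Moreover $F$ can be rescaled, so the infimum of the $A.R.E.$ over $F$ does not depend on $h$ at all. It is a property of the kernel, and a smaller bandwidth cannot repair it. We therefore ask whether any kernel keeps the bound $108/125$, and how light its tails can be. To our knowledge, no such kernel has been given before.

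We will show that these kernels exist, and that the number of moments they can have is determined by the polynomial
$$\Pi(p)=498-443p+94p^2-5p^3.$$
It is strictly decreasing for $p\leq2$, and $\Pi(1.6529)>0>\Pi(1.6530)$. We denote its root in this interval by $p_0$. Every kernel with $\int|u|^{p_0}|k(u)|du<\infty$ loses the bound, and no smaller exponent has this property. A simple statistic which keeps the bound is
\begin{equation}
\widetilde W=\frac{n(n+1)}4+\frac12\sum_{1\leq i\leq j\leq n}\frac{X_i+X_j}{2h+|X_i+X_j|}.\label{soft}
\end{equation}

In section 2 we treat $\widetilde S$, for which the answer is elementary. Section 3 contains the main results on $\widetilde W$. In section 4 we give explicit bounds for the double exponential kernel, and a finite numerical check which the proofs use. The remaining proofs are collected in the Appendices.

\section{Smoothed sign test}

All expectations below are taken at $\theta=0$. Since $L$ is odd, $\widetilde S-n/2=\sum_iL(X_i/h)$. For fixed $h$ and $\theta=\tau/\sqrt n$, the central limit theorem gives
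$$n^{-1/2}\Bigl(\widetilde S-\frac n2\Bigr)\to N\Bigl(\frac{\tau}{h}E[k(X_1/h)],\ E[L^2(X_1/h)]\Bigr)$$
in law. We standardize $\widetilde S$ by the sample version of this variance. For $k\geq0$, its $A.R.E.$ with respect to the $t$-test is then
$$e_S(k,h,F)=\frac{\sigma^2\{E[k(X_1/h)]\}^2}{h^2E[L^2(X_1/h)]}.$$

\begin{theorem}
Let us assume that $k$ and $f$ are nonincreasing on $(0,\infty)$. Then $e_S(k,h,F)\geq\frac13$ for all $h>0$. For each such $k$ and $h$, the constant is best possible.
\end{theorem}

Thus the tails of a unimodal kernel play no role in the bound for the sign test.

\section{Smoothed Wilcoxon's signed rank test}

Let us define
$${\cal E}=E\Bigl[\frac1{2h}k\Bigl(\frac{X_1-X_2}{2h}\Bigr)\Bigr],\qquad
V=E\Bigl[\Bigl\{E\Bigl[L\Bigl(\frac{X_1-X_2}{2h}\Bigr)\Bigm|X_1\Bigr]\Bigr\}^2\Bigr].$$
The function $L$ is bounded and Lipschitz, and $F$ is symmetric. Hence, for fixed $h$ and $\theta=\tau/\sqrt n$, the projection method for $U$-statistics (Hoeffding~\cite{Hoeffding}) gives
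$$n^{-3/2}\Bigl(\widetilde W-\frac{n(n+1)}4\Bigr)\to N(\tau{\cal E},V)$$
in law. We standardize $\widetilde W$ by the consistent estimator
$$\widehat V=\frac1{n^3}\sum_{i=1}^n\Bigl\{\sum_{j=1}^nL\Bigl(\frac{X_i-X_j}{2h}\Bigr)\Bigr\}^2,$$
so that the test has the correct asymptotic level. Its $A.R.E.$ with respect to the $t$-test is
\begin{equation}
e(k,h,F)=\sigma^2{\cal E}^2/V.\label{are}
\end{equation}
If ${\cal E}\leq0$, the test has no local power beyond its level, and we put $e=0$.

The efficiency is unchanged when $h$ and the data are multiplied by the same constant. We therefore introduce the relative bandwidth $\eps$ and the worst-case efficiency
$$\eps=\frac{2h}{\sqrt5\,\sigma},\qquad e^*(k,\eps)=\inf\bigl\{e(k,h,F):2h=\eps\sqrt5\,\sigma\bigr\}.$$
We say that $k$ {\em keeps the bound} if $e^*(k,\eps)\geq108/125$ for all $\eps>0$. This is equivalent to $\inf_Fe(k,h,F)\geq108/125$ for one, and then for every, $h$.

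Let $\cF$ be the class of all distributions with mean $0$ and variance $\frac15$, not necessarily symmetric or continuous. It contains the distribution $F_0$ with density $f_0$. For $F\in\cF$ and an even integrable function $\ell$, let us define
$$A_F[\ell]=\frac53E[\ell(X_1-X_2)],\qquad
\varphi[\ell](x)=\sqrt{12}\,E\Bigl[\int_0^{x-X_1}\ell(u)du\Bigr]$$
and $B_F[\ell]=\|\varphi[\ell]\|$. Norms and inner products are those of $L^2(F)$. Rescaling the data to variance $\frac15$, we have for ${\cal E}>0$
\begin{equation}
e=\frac{108}{125}\Bigl(\frac{A_F[\ell]}{B_F[\ell]}\Bigr)^2,\qquad\ell(u)=\frac1\eps k\Bigl(\frac u\eps\Bigr).\label{ratio}
\end{equation}
The problem is thus to decide whether $A_F[\ell]\geq B_F[\ell]$. Note that $B_F[\ell]\leq1$ when $\ell$ is a probability density.

Let us first take $F=F_0$. The function $\sqrt{12}(F_0-\frac12)$ has norm one. By the Cauchy--Schwarz inequality and an integration by parts,
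\begin{equation}
B_{F_0}[\ell]\geq\bigl\langle\sqrt{12}(F_0-\tfrac12),\varphi[\ell]\bigr\rangle=6\int F_0(1-F_0)\,(\ell*f_0).\label{cs}
\end{equation}
The function $g_0=\frac53f_0-6F_0(1-F_0)$ equals $\frac18(-2+17x^2-18x^4+3x^6)$ on $[-1,1]$ and vanishes elsewhere. It follows from (\ref{cs}) that
\begin{equation}
A_{F_0}[\ell]-B_{F_0}[\ell]\leq\int\ell(t)\rho(t)dt,\qquad\rho(t)=\int g_0(x)f_0(x-t)dx.\label{linear}
\end{equation}
The function $\rho$ is even and vanishes for $|t|\geq2$. Integrating the polynomials over $[t-1,1]$, we get
\begin{equation}
\rho(t)=\frac{t^2(2-t)^3(-52+272t+132t^2-30t^3-5t^4)}{4480}\qquad(0\leq t\leq2).\label{rho}
\end{equation}
The numerator is $-416t^2+2800t^3-2520t^4-140t^5+840t^6-252t^7+5t^9$. Termwise integration gives, for $p<2$,
\begin{equation}
M(p):=\int_0^2\frac{\rho(t)}{t^{1+p}}dt=\frac{6\cdot2^{-p}\,\Pi(p)}{(9-p)\prod_{j=2}^7(j-p)}.\label{mellin}
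\end{equation}
So $M$ changes sign at $p_0$, and this leads to the following theorem.

\begin{theorem}
Let $k$ be a kernel, possibly taking negative values.\\
{\rm(i)} If $\int|u|^{p_0}|k(u)|du<\infty$, then for every $h>0$ there is a rescaling $F$ of $F_0$ with $e(k,h,F)<108/125$.\\
{\rm(ii)} If $\int u^2|k(u)|du<\infty$ and $\int u^2k(u)du>0$, then $e^*(k,\eps)<108/125$ for all sufficiently small $\eps>0$.
\end{theorem}

\noindent
{\bf Remark 1} Both parts apply to the Epanechnikov, normal, logistic and double exponential kernels. Part (i) also applies to all fourth order kernels, which are used in \cite{MML} to make the Edgeworth expansion of $\widetilde W$ free of $F$. Hence that choice of kernel is incompatible with the exact Hodges--Lehmann bound.\\

Next we construct kernels which keep the bound. Let $\ell_\lambda(u)=\frac\lambda2e^{-\lambda|u|}$, and let us consider the mixtures
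\begin{equation}
k(u)=\int_0^\infty\ell_\lambda(u)w(\lambda)d\lambda,\label{mixture}
\end{equation}
where $w$ is a probability density with finite mean. Such a kernel is positive, bounded and unimodal. The gamma density $w(\lambda)=\lambda^{\alpha-1}e^{-\lambda}/\Gamma(\alpha)$ gives
$$k_\alpha(u)=\frac\alpha2(1+|u|)^{-1-\alpha},$$
and $k_1$ gives the statistic (\ref{soft}). Each component of (\ref{mixture}) loses the bound by Theorem 2, but the mixture need not.

\begin{theorem}
Let us assume that $k$ has the form {\rm(\ref{mixture})} with nonincreasing $w$. Then we have
$$e^*(k,\eps)>\frac{108}{125}\qquad\mbox{for all }\eps>0.$$
In particular, this holds for $k_\alpha$ with $0<\alpha\leq1$.
\end{theorem}

For small bandwidths we can find the leading correction to the bound. It is a gain for $\alpha<p_0$ and a loss for $\alpha>p_0$.

\begin{theorem}
For $0<\alpha<2$ we have, as $\eps\to0$,
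$$e^*(k_\alpha,\eps)=\frac{108}{125}\bigl\{1+2\alpha M(\alpha)\eps^\alpha+o(\eps^\alpha)\bigr\}.$$
In particular, $e^*(k_1,\eps)=\frac{108}{125}\{1+\frac3{20}\eps+o(\eps)\}$.
\end{theorem}

Joining the centre of $k_1$ to a tail of order $|u|^{-1-\alpha}$, we obtain our main result.

\begin{theorem}
Let $p>0$. There is a kernel which keeps the bound and satisfies $\int|u|^p|k(u)|du<\infty$ if and only if $p<p_0$. For $p<p_0$ the kernel can be chosen positive, unimodal and Lipschitz continuous, with $e^*(k,\eps)>108/125$ for all $\eps>0$.
\end{theorem}

\noindent
{\bf Remark 2} The proofs of the lower bounds do not use the symmetry of $F$. The expression (\ref{are}) is also the $A.R.E.$ of convoluted rank regression with bandwidth $2h$ relative to least squares (see \cite[Corollary 3.1]{CGLZ}). Theorems 2--5 therefore hold for that quantity too, with the infimum taken over all error distributions of finite positive variance.\\

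\noindent
{\bf Remark 3} Theorem 5 does not say that every heavy-tailed kernel keeps the bound. We have not decided whether $k_\alpha$ itself keeps it for $1<\alpha\leq p_0$.

\section{Numerical study}

We write $A_F(\lambda)$, $B_F(\lambda)$ and $\varphi_\lambda$ for $A_F[\ell_\lambda]$, $B_F[\ell_\lambda]$ and $\varphi[\ell_\lambda]$. In this section we bound $A_F(\lambda)-B_F(\lambda)$ from below by a function which does not depend on $F$. No simulation or numerical integration is involved, and every number below is a value of an elementary function.

For $T>1$ let us define
$$\beta_T=\frac{8(T^3-1)^5}{(2T^5-5T^2+3)^3},\qquad\gamma_T=5-\frac{15(T+1)}{2(T^2+T+1)}.$$
For $R\geq0$ let us put $q=\sqrt{3R+3}$, $z=R^2+3R+3$, $\vartheta=\arctan(R/q)$ and
\begin{gather*}
m=(R+2)q+z\vartheta,\qquad N=\frac34z(Rq+z\vartheta)+\Bigl(\frac R2+\frac23\Bigr)q^3,\\
\beta_R^*=\frac{m^4}{20N^2},\qquad\gamma_R^*=10-5z+\frac{20N}{3m}.
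\end{gather*}
We also set $(\beta_\infty,\gamma_\infty)=(1,5)$ and $(\beta^*_\infty,\gamma^*_\infty)=(\pi^2/45,10)$. Finally let
$$a_T(x)=\beta_T(x+\gamma_T)-x,\qquad b_R(x)=\frac{x}{\beta_R^*(x+\gamma_R^*)-1}.$$

\begin{lemma}
For $F\in\cF$, $\lambda>0$, $1<T\leq\infty$ and $0\leq R\leq\infty$, we have
$$A_F(\lambda)\geq\frac{\lambda}{\sqrt{\lambda^2+a_T(\lambda^2)}},\qquad
B_F(\lambda)\leq\frac{\lambda}{\sqrt{\lambda^2+b_R(\lambda^2)}}.$$
The function $b_R$ is positive, nondecreasing and concave on $(0,\infty)$.
\end{lemma}

Since $a_\infty\equiv5$, $b_0\equiv\frac53$ and $\ell_\lambda\leq\frac\lambda2$, we get in particular
\begin{equation}
1-\frac5{2\lambda^2}\leq A_F(\lambda)\leq\lambda,\qquad B_F(\lambda)\leq\min\bigl(1,\sqrt{3/5}\,\lambda\bigr).\label{crude}
\end{equation}

Row $j$ of Table 1 specifies a pair $(T,R)$ for the interval $(x_{j-1},x_j]$, where $x_0=0$. The entries $a^-$ and $a^+$ are the values of $a_T$ at the left and right ends, rounded up. The entries $b^-$ and $b^+$ are those of $b_R$, rounded down.

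\begin{table}[ht]
\caption{Bounds for the double exponential kernel}
\begin{center}
\begin{tabular}{r|r|cc|cc|cc|r}\hline
$j$&$x_j$&$T$&$R$&$a^-$&$a^+$&$b^-$&$b^+$&$10^4I_j\geq$\\\hline
1&0.02&1.1&0&1.536&1.643&1.666&1.666&1\\
2&0.12&1.2&0.1&1.681&1.930&1.799&2.057&11\\
3&0.4&1.4&0.25&1.947&2.250&2.035&2.423&23\\
4&1&1.6&0.4&2.246&2.625&2.418&2.746&39\\
5&2&2&2/3&2.608&2.903&2.755&3.074&44\\
6&4&2.4&1&2.923&3.257&3.058&3.397&45\\
7&8&3&1.5&3.268&3.612&3.385&3.710&38\\
8&16&4&2&3.628&3.924&3.717&3.968&23\\
9&32&5&3&3.923&4.230&3.988&4.185&5\\
10&64&7&5&4.203&4.430&4.194&4.341&$-10$\\
11&200&11&8&4.451&4.703&4.340&4.472&$-40$\\
12&1000&20&$\infty$&4.690&4.939&4.438&4.534&$-58$\\\hline
\end{tabular}
\end{center}
\end{table}

On each interval let $\bar a$ and $\bar b$ be the linear functions with these end values. Since $a_T$ is linear and $b_R$ is concave, $a_T\leq\bar a$ and $b_R\geq\bar b$ on the whole interval. For $x>1000$ we put $\bar a(x)=5=a_\infty(x)$ and $\bar b(x)=4.534\leq b_\infty(x)$. By Lemma 1, every $F\in\cF$ satisfies
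\begin{equation}
A_F(\lambda)-B_F(\lambda)\geq\Delta(\lambda):=\frac\lambda{\sqrt{\lambda^2+\bar a(\lambda^2)}}-\frac\lambda{\sqrt{\lambda^2+\bar b(\lambda^2)}}.\label{delta}
\end{equation}
Note that $|\Delta(\lambda)|\leq\min(1,\lambda)$. The integral of $\Delta$ over $(\sqrt{x_{j-1}},\sqrt{x_j}\,]$ is exactly
$$I_j=\frac{x_j-x_{j-1}}{\sqrt{x_{j-1}+a^-}+\sqrt{x_j+a^+}}-\frac{x_j-x_{j-1}}{\sqrt{x_{j-1}+b^-}+\sqrt{x_j+b^+}}.$$
Its integral over $(\sqrt{1000},\infty)$ is $\sqrt{1004.534}-\sqrt{1005}>-0.0074$. Adding the last column of the table, we find $\int_0^\infty\Delta>0.0047$.

The function $\Delta$ is positive in rows 1--8, changes sign once in row 9, and is negative afterwards. Its integral from $0$ therefore increases and then decreases to a positive limit. Also $\Delta(\lambda)/\lambda$ has a positive limit at $0$. Thus there is a constant $c_1>0$ such that
\begin{equation}
I(\tau):=\int_0^\tau\Delta(\lambda)d\lambda\geq c_1\min(\tau^2,1)\qquad(\tau\geq0).\label{cumul}
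\end{equation}

\section{Appendices}

{\bf Proof of Theorem 1} We may assume $h=1$. By Khintchine's representation of unimodal laws (\cite[Section V.9]{Feller}), $X_1$ is distributed as $YU$, where $U$ is uniform on $[-1,1]$ and $Y>0$ is independent of $U$. Let $r(y)=L(y)/y$. Then
$$E[Y^2]=3\sigma^2,\qquad E[k(X_1)]=E[r(Y)],\qquad E[L^2(X_1)]\leq E[Y^2r^2(Y)].$$
On $(0,\infty)$ the function $r$ is nonincreasing, while $y^2r(y)$ and $y^2$ are nondecreasing. Applying Chebyshev's covariance inequality twice, we get
$$E[Y^2r^2(Y)]\leq E[Y^2r(Y)]E[r(Y)]\leq E[Y^2]\{E[r(Y)]\}^2.$$
Hence $e_S\geq\frac13$. For the uniform distribution on $[-y,y]$ we have $e_S=yL^2(y)/(3\int_0^yL^2)$, which tends to $\frac13$ as $y\to\infty$.\\

\noindent
{\bf Proof of Theorem 2} Let $D(\eps)=\int k(u)\rho(\eps u)du$, which is continuous in $\eps$. By (\ref{ratio}) and (\ref{linear}), the bound fails at $F_0$ whenever $D(\eps)<0$. By (\ref{rho}), $|\rho(t)|\leq Ct^2$ for a constant $C$. Under the assumption of (i), Fubini's theorem gives
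$$\int_0^\infty\frac{D(\eps)}{\eps^{1+p}}d\eps=M(p)\int|u|^pk(u)du\qquad(0\leq p\leq p_0).$$
For $p=0$ the right side is $M(0)>0$, so $D$ is not identically zero. For $p=p_0$ it is zero. Hence $D(\eps)<0$ for some $\eps$. For a given $h$, we rescale $F_0$ so that the relative bandwidth is this $\eps$. This proves (i).

Under the assumptions of (ii), dominated convergence gives
$$\lim_{\eps\to0}\eps^{-2}D(\eps)=-\frac{13}{140}\int u^2k(u)du<0.$$

\noindent
{\bf Proof of Lemma 1} We use test functions which lie above a parabola, as in the classical proof of (\ref{HLbound}). The extremal problem behind the first bound also occurs in the study of swarm equilibria (Bernoff \& Topaz~\cite{BT}).

Let $Y$ have mean $0$ and variance $v\geq0$. Put $u(y)=E[\ell_1(y-Y)]$ and $\psi(y)=\int_{-\infty}^yu-\frac12$. For a bounded Lipschitz function $\phi$, integration by parts gives
$$\phi(y)=\int\{\phi(x)\ell_1(x-y)+\phi'(x)\ell_1'(x-y)\}dx,$$
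and so
\begin{equation}
E[\phi(Y)]=\int(\phi u+\phi'u').\label{repro}
\end{equation}
Taking $\phi=u$ and $\phi=\psi^2$, we obtain
$$E[u(Y)]=\int(u^2+u'^2),\qquad E[\psi^2(Y)]=\frac1{12}+\int\psi\,(u^2)'=\frac1{12}-\int u^3.$$
For $Y=\lambda X_1$ we therefore have
\begin{equation}
5v=\lambda^2,\qquad A_F(\lambda)=\frac53\lambda E[u(Y)],\qquad B_F^2(\lambda)=1-12\int u^3.\label{scale}
\end{equation}

{\em The bound for $A_F$.} For $\zeta>1$ put $r=\sqrt\zeta-1$. Let $\phi(y)=\zeta-1-y^2$ for $|y|\leq r$, and $\phi(y)=2re^{r-|y|}$ otherwise. Since $e^{-t}\geq1-t$, we have $\phi(y)\geq\zeta-1-y^2$ everywhere. Direct integration gives
$$\int(\phi^2+\phi'^2)=\frac8{15}H(\zeta),\qquad H(\zeta)=2\zeta^{5/2}-5\zeta+3.$$
By (\ref{repro}) and the Cauchy--Schwarz inequality,
$$E[u(Y)]\geq\frac{15(\zeta-1-v)^2}{8H(\zeta)}\qquad(\zeta>1+v).$$
The function $H^{2/5}$ is concave on $(1,\infty)$, because
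$$\frac35H'^2-HH''=\frac{15}2(\sqrt\zeta-1)^2(\sqrt\zeta+2)\geq0.$$
It lies below its tangent at $\zeta=T^2$, that is
$$H(\zeta)\leq2\sqrt{\beta_T}\,(\zeta-1+\gamma_T/5)^{5/2}.$$
Put $d=v+\gamma_T/5>0$ and choose $\zeta=1+v+4d$. Then we get
$$E[u(Y)]\geq\frac3{5\sqrt{\beta_T(5v+\gamma_T)}}.$$
By (\ref{scale}) this is the first bound. The case $T=\infty$ follows by taking the limit.

{\em The bound for $B_F$.} Let $R<\infty$, and write $t=|y|-R$. We define
$$\phi(y)=\begin{cases}z-2-y^2&(t\leq0),\\(4R+2)e^{-t}-(R+1)e^{-2t}&(t>0).\end{cases}$$
This function is continuously differentiable. For $t>0$,
$$\phi(y)-(z-2-y^2)=2R\int_0^t(1-e^{-s})^2ds+t^2-(1-e^{-t})^2\geq0.$$
The function $g=\phi-\phi''$ equals $z-y^2$ for $t<0$ and $q^2e^{-2t}$ for $t>0$. So $g\geq0$ and $\int g^{3/2}=N$. By (\ref{repro}) we have $\int gu=E[\phi(Y)]\geq z-2-v$. We now regard $N$ as a function of $z\in[3,\infty)$. H\"older's inequality gives
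\begin{equation}
\int u^3\geq\frac{(\zeta-2-v)^3}{N^2(\zeta)}\qquad(\zeta\geq3).\label{holder}
\end{equation}
Differentiation shows that $dN/dz=\frac32m$ and $dm/dz=\vartheta+3/q$. Expanding the products, we find
$$m^2-\frac43N\Bigl(\vartheta+\frac3q\Bigr)=R+4+\frac{\vartheta(R^2+5R+1)}q>0.$$
It follows that $\sqrt N$ is concave in $z$, and that $\gamma_R^*$ increases from $\gamma_0^*=\frac53$. The tangent of $\sqrt N$ at $z=R^2+3R+3$ gives
$$N^2(\zeta)\leq\frac{405}{64}\beta_R^*\,(\zeta-2+\gamma_R^*/5)^4.$$
Put $d=v+\gamma_R^*/5\geq\frac13$ and choose $\zeta=2+v+3d\geq3$ in (\ref{holder}). Then we get
\begin{equation}
12\int u^3\geq\frac1{\beta_R^*(5v+\gamma_R^*)}.\label{cubic}
\end{equation}
For $R=\infty$ we take $g(y)=(\zeta-y^2)_+$ with $\zeta=4(v+2)$. The density $u$ has second moment $v+2$, so $\int gu\geq\zeta-2-v$. Since $\int g^{3/2}=3\pi\zeta^2/8$, H\"older's inequality again gives (\ref{cubic}).

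For $Y=0$ the left side of (\ref{cubic}) is $1$, and so $\beta_R^*\gamma_R^*\geq1$. This gives the stated properties of $b_R$. The second bound follows from (\ref{scale}) and (\ref{cubic}).\\

\noindent
{\bf Proof of Theorem 3} Let $\chi\geq0$ be nonincreasing on $(0,\infty)$, and let $\tau(y)$ be the length of the interval $\{\chi>y\}$. If $\int|g|\chi<\infty$, Fubini's theorem gives
\begin{equation}
\int_0^\infty g(\lambda)\chi(\lambda)d\lambda=\int_0^\infty\Bigl\{\int_0^{\tau(y)}g(\lambda)d\lambda\Bigr\}dy.\label{layer}
\end{equation}
The function $\ell$ in (\ref{ratio}) is the mixture of the $\ell_\lambda$ with density $\eps w(\eps\lambda)$. Since $A_F$ and $\varphi$ are linear in $\ell$, Minkowski's inequality and (\ref{delta}) give
\begin{equation}
A_F[\ell]-B_F[\ell]\geq\delta(\eps):=\int_0^\infty\Delta(\lambda)\,\eps w(\eps\lambda)d\lambda\qquad(F\in\cF).\label{mink}
\end{equation}
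This holds for every mixing density $w$. If $w$ is nonincreasing, then $\delta(\eps)>0$ by (\ref{cumul}) and (\ref{layer}). Since $B_F[\ell]\leq1$, we obtain $e^*(k,\eps)\geq\frac{108}{125}\{1+\delta(\eps)\}^2$.\\

To reach the exponent $p_0$ we need a sharper estimate than (\ref{mink}). The next lemma shows that, for small bandwidths, the upper bound (\ref{linear}) is asymptotically the infimum over all distributions. Let us define
$$D_0(\lambda)=\int\ell_\lambda\rho=\lambda\int_0^2e^{-\lambda t}\rho(t)dt.$$
By (\ref{rho}) and (\ref{mellin}) we have, for $0<\alpha<2$,
\begin{equation}
|D_0(\lambda)|\leq C\min(\lambda,\lambda^{-2}),\qquad\int_0^\infty D_0(\lambda)\lambda^{\alpha-1}d\lambda=\Gamma(1+\alpha)M(\alpha).\label{D0}
\end{equation}

\begin{lemma}
Let $0<\alpha<2$, and let $w_1,w_2,\cdots$ be integrable functions such that
$$0\leq w_j(\lambda)\leq3\max(\lambda^{-3/2},\lambda^{\alpha-1}),\qquad\int_1^\infty w_j\to\infty.$$
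Put $\ell^{(j)}=\int_0^\infty\ell_\lambda w_j(\lambda)d\lambda$. Then, as $j\to\infty$,
$$\inf_{F\in\cF}\bigl\{A_F[\ell^{(j)}]-B_F[\ell^{(j)}]\bigr\}=\int_0^\infty D_0w_j+o(1).$$
\end{lemma}

\noindent
{\bf Proof of Lemma 2} By (\ref{linear}) the infimum is at most $\int D_0w_j$, which is bounded by (\ref{D0}). Choose $F_j\in\cF$ within $1/j$ of the infimum, and write $A_j=A_{F_j}[\ell^{(j)}]$ and $B_j=B_{F_j}[\ell^{(j)}]$. Then $A_j\leq B_j+O(1)$.

{\em Step 1: an upper bound for $B_j$.} Let us define
$$C_F(\lambda)=\frac{\sqrt3}2E|\varphi_\lambda(X_1)-\varphi_\lambda(X_2)|.$$
By (\ref{crude}), $C_F(\lambda)\leq\sqrt{3/2}\,B_F(\lambda)\leq\lambda$. The function $L_\nu(x)=\int_0^x\ell_\nu$ is odd and bounded by $\frac12$. Hence, for all $\nu,\lambda>0$,
\begin{equation}
\langle\varphi_\nu,\varphi_\lambda\rangle=\sqrt3\,E\bigl[L_\nu(X_1-X_2)\{\varphi_\lambda(X_1)-\varphi_\lambda(X_2)\}\bigr]\leq C_F(\lambda).\label{inner}
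\end{equation}
Fix $\Lambda\geq1$, and put, for $F=F_j$,
$$\mu_j=\int_\Lambda^\infty w_j,\qquad\xi_j=\int_0^\Lambda\varphi_\lambda w_j(\lambda)d\lambda,\qquad\xi_j^*=\int_\Lambda^\infty\varphi_\lambda w_j(\lambda)d\lambda.$$
Then $\mu_j\to\infty$. By (\ref{crude}) we have $\|\xi_j\|=O(1)$ and $\|\xi_j^*\|\leq\mu_j$. By (\ref{inner}) we have $\langle\xi_j^*,\xi_j\rangle\leq\mu_j\int_0^\Lambda C_{F_j}w_j$. Thus
\begin{equation}
B_j\leq\frac{\mu_j^2+\|\xi_j+\xi_j^*\|^2}{2\mu_j}\leq\mu_j+\int_0^\Lambda C_{F_j}w_j+o(1).\label{Bj}
\end{equation}

{\em Step 2: $F_j$ converges weakly to $F_0$.} In terms of the characteristic function $\widehat F$ we have
\begin{equation}
A_F(\lambda)=\frac5{6\pi}\int|\widehat F(\omega)|^2\frac{\lambda^2}{\lambda^2+\omega^2}d\omega,\label{fourier}
\end{equation}
which is nonnegative and increasing in $\lambda$. Together with (\ref{Bj}), this gives $\mu_jA_{F_j}(\Lambda)\leq A_j\leq\mu_j+O(1)$. So $\limsup_jA_{F_j}(\Lambda)\leq1$ for every $\Lambda\geq1$.

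The sequence $F_j$ is tight. Let $G$ be a weak limit point. Its second moment is at most $\frac15$. Since $\ell_\Lambda$ is bounded and continuous, the right side of (\ref{fourier}) for $G$ is at most $1$ at $\lambda=\Lambda$. Letting $\Lambda\to\infty$ and using Plancherel's theorem, we see that $G$ has a density $g$ with $\int g^2\leq\frac35$. Since $\int f_0^2=\frac35$ and $f_0(x)\geq\frac34(1-x^2)$,
$$\int(g-f_0)^2\leq\frac65-\frac32\Bigl(1-\frac15\Bigr)=0.$$
Thus $G=F_0$.

{\em Step 3: the lower bound.} Since $F_0$ is continuous, $F_j\to F_0$ uniformly. The functions $\varphi_\lambda=\sqrt{12}(\ell_\lambda*F_j-\frac12)$ then converge uniformly for each $\lambda$. Hence $A_{F_j}(\lambda)\to A_{F_0}(\lambda)$ and $C_{F_j}(\lambda)\to C_{F_0}(\lambda)$. As $\varphi_\lambda$ is increasing,
$$C_{F_0}(\lambda)=\bigl\langle\sqrt{12}(F_0-\tfrac12),\varphi_\lambda\bigr\rangle.$$
The equality in (\ref{cs}) now shows that $A_{F_0}-C_{F_0}=D_0$. Both $A_{F_j}(\lambda)$ and $C_{F_j}(\lambda)$ lie in $[0,\lambda]$, so dominated convergence gives
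$$\int_0^\Lambda|A_{F_j}-C_{F_j}-D_0|\,w_j\to0.$$
Using (\ref{Bj}), (\ref{crude}) and (\ref{D0}), we get
\begin{align*}
A_j-B_j&\geq\int_0^\Lambda(A_{F_j}-C_{F_j})w_j+\int_\Lambda^\infty(A_{F_j}-1)w_j-o(1)\\
&\geq\int_0^\infty D_0w_j-C'\Lambda^{\alpha-2}-o(1),
\end{align*}
where $C'$ depends only on $\alpha$. Letting $j\to\infty$ and then $\Lambda\to\infty$ proves the lemma.\\

\noindent
{\bf Proof of Theorem 4} For $k=k_\alpha$, the function $\ell$ in (\ref{ratio}) has the mixing density $\eps^\alpha\lambda^{\alpha-1}e^{-\eps\lambda}/\Gamma(\alpha)$. We apply Lemma 2 to $w_j(\lambda)=\lambda^{\alpha-1}e^{-\eps_j\lambda}$, for an arbitrary sequence $\eps_j\to0$. By homogeneity and (\ref{D0}),
\begin{equation}
\inf_{F\in\cF}\{A_F[\ell]-B_F[\ell]\}=\{\alpha M(\alpha)+o(1)\}\eps^\alpha.\label{infdiff}
\end{equation}
By (\ref{linear}), the value at $F_0$ has the same expansion. Since $B_{F_0}[\ell]\to1$, we have
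$$A_{F_0}[\ell]/B_{F_0}[\ell]=1+\{\alpha M(\alpha)+o(1)\}\eps^\alpha.$$
It remains to consider those $F$ whose ratio is no larger than this. By (\ref{crude}) and $A_F(\lambda)\geq0$, we have $A_F[\ell]\geq1-o(1)$ uniformly in $F$. Since $B_F[\ell]\leq1$, it follows that $B_F[\ell]\to1$ uniformly over those $F$. Then (\ref{infdiff}) shows that their ratios have the same expansion. The theorem follows from (\ref{ratio}) and $M(1)=\frac3{40}$.\\

\noindent
{\bf Proof of Theorem 5} The necessity of $p<p_0$ follows from Theorem 2 (i). Let $p<p_0$, and fix $\alpha$ with $\max(1,p)<\alpha<p_0$. For $0<\eta\leq1$ let us define
$$w_\eta(\lambda)=\{\min(1,\lambda/\eta)\}^{\alpha-1}e^{-\lambda},$$
and let $k$ be the mixture (\ref{mixture}) with density proportional to $w_\eta$. It is positive and unimodal. It is Lipschitz continuous because $\int\lambda^2w_\eta<\infty$, and its $p$-th absolute moment is finite because $\int\lambda^{-p}w_\eta<\infty$. It suffices to find $\eta$ such that
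\begin{equation}
\inf_{F\in\cF}\{A_F[\ell]-B_F[\ell]\}>0\label{goal}
\end{equation}
for every $\eps>0$. Positive constant factors in $\ell$ do not affect (\ref{goal}), and we ignore them.

{\em Small bandwidths.} The quartic factor in (\ref{rho}) increases from $-52$ to $700$ on $[0,2]$. So $\rho$ changes sign once in $(0,2)$, from negative to positive, at a point $t_0$. Consequently
$$\frac{e^{\lambda t_0}}\lambda D_0(\lambda)=\int_0^2e^{-\lambda(t-t_0)}\rho(t)dt$$
is strictly decreasing in $\lambda$. Thus $D_0$ changes sign at most once, from positive to negative. Put $J(\tau)=\int_0^\tau D_0(\lambda)\lambda^{\alpha-1}d\lambda$. Since $\alpha<p_0$, we have $J(\infty)>0$ by (\ref{D0}). It follows that
$$J\geq0\qquad\mbox{and}\qquad c_2:=\inf_{\tau\geq1}J(\tau)>0.$$

We claim that there is $\eps_0>0$ such that (\ref{goal}) holds for all $\eps\leq\eps_0$ and all $\eta\in(0,1]$. Otherwise it fails along a sequence $(\eps_j,\eta_j)$ with $1\geq\eps_j\to0$. The corresponding mixing densities are proportional to
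$$\widetilde w_j(\lambda)=w_{\eta_j}(\eps_j\lambda)/w_{\eta_j}(\eps_j).$$
The function $\chi_j(\lambda)=\lambda^{1-\alpha}\widetilde w_j(\lambda)$ is nonincreasing, and $\chi_j(1)=1$. Hence $\widetilde w_j(\lambda)\leq\lambda^{\alpha-1}$ for $\lambda\geq1$. For $\lambda\leq1$ we have $\widetilde w_j(\lambda)\leq e^{\eps_j}\leq3$. Furthermore,
$$\int_1^\infty\widetilde w_j\geq\frac1{\eps_j}\int_1^\infty e^{-\lambda}d\lambda\to\infty.$$
So Lemma 2 applies. We use (\ref{layer}) with $g(\lambda)=D_0(\lambda)\lambda^{\alpha-1}$ and $\chi=\chi_j$. Since $\tau(y)\geq1$ for $y<1$, we get $\int D_0\widetilde w_j\geq c_2$. By Lemma 2, (\ref{goal}) holds for large $j$. This contradiction proves the claim.

{\em The remaining bandwidths.} Let $\eps\geq\eps_0$. The difference $e^{-\lambda}-w_\eta(\lambda)$ lies in $[0,1]$ and vanishes for $\lambda\geq\eta$. Using $|\Delta(\lambda)|\leq\lambda$, an integration by parts and (\ref{cumul}), we see that the lower bound in (\ref{mink}) satisfies
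\begin{align*}
\int_0^\infty\Delta(\lambda/\eps)w_\eta(\lambda)d\lambda
&\geq\eps\int_0^\infty I(\lambda/\eps)e^{-\lambda}d\lambda-\frac{\eta^2}{2\eps}\\
&\geq\frac1\eps\Bigl\{c_1\int_0^{\eps_0}\lambda^2e^{-\lambda}d\lambda-\frac{\eta^2}2\Bigr\}.
\end{align*}
Since $\eps_0$ does not depend on $\eta$, we can choose $\eta$ so small that the expression in braces is positive. Then (\ref{goal}) holds for every $\eps>0$, and the proof is complete.

\end{document}
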